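# From Negentropy to General Divergences in Blind Signal Extraction: Rigidity, New Contrasts, and Sharp Growth Limits

Claude

*Autonomous unpublished manuscript*

***Abstract*—Blind extraction searches for outputs that are far from Gaussian. This paper asks which $f$-divergences measure that distance correctly, in the sense that mixing independent sources cannot increase it. We first show that negentropy is isolated. Under a mild condition at the origin, any other valid generator $f(t)$ grows at least like $t\log t\log\log t$ and at most like $t(\log t)^{\frac12\log_2\log t+O(1)}$. This excludes Friedman's index, the Hellinger and total variation distances, and the Rényi divergences of finite positive order other than one. We then construct valid contrasts across this window, attaining its lower end and approaching the constant $1/2$ at its upper end. They satisfy the Shannon–Stam inequality with constant one for all sources of finite index, and so they allow the simultaneous extraction of any number of components.**

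***Index Terms*—Blind signal extraction, contrast functions, entropy power inequality, $f$-divergences, negentropy, projection pursuit.**

## I. Introduction

Blind signal extraction (BSE) recovers some of the independent sources hidden in a linear mixture. Its guiding principle is that a mixture is closer to Gaussian than the sources that form it. Whether this principle is true depends on how closeness is measured.

Donoho [2], Huber [3], and Comon [4] formalized the requirement, and the entropy power inequality shows that negentropy meets it. Cruces-Alvarez, Cichocki, and Amari [1] showed that several information theoretic criteria reduce to negentropy. They also isolated two properties under which a one-output index extracts any number $P$ of the $N$ sources. Other distances have long been used in the same role, such as the indexes of Friedman [5] and Hall [6]. This raises the question of whether the principle holds for divergences in general or only for Shannon's.

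The closest earlier results point to the second answer. McKean [7] proved that entropy is the only monotone functional of the form $\int F(p)$ for Kac's model of a gas. Pham, Vrins, and Verleysen [8] gave examples in which Rényi entropies fail to separate sources. Rényi entropy power inequalities hold with a loss in the constant [9], and Rényi divergences obey central limit theorems under tail conditions [10]. Recent work uses the Wasserstein distance [11], [12], which is not an $f$-divergence. To our knowledge, no $f$-divergence besides negentropy was known to be a contrast, and no result ruled them out in general.

This paper shows that neither answer is right. The other familiar $f$-divergences fail, but there is an infinite family of valid ones, and we determine the limits of its growth. For example, for every $\alpha\ge2$ and every sufficiently large $A$, the index

$$A\,\mathrm E\Big[\log\frac{p_Y(Y)}{\phi(Y)}\Big]+\mathrm E\Big[\Big(4+\log\frac{p_Y(Y)}{\phi(Y)}\Big)_+^{\alpha}\Big]-4^\alpha$$

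is a contrast, where $\phi$ is the standard Gaussian density.

Section II fixes the model. Section III gives the necessary conditions, and Section IV presents the new contrasts. Section V applies them to simultaneous extraction. Section VI develops the two main tools, and Section VII concludes. The proofs are in the Appendix.

## II. Signal Model and Notation

The sources $S_1,\dots,S_N$ are independent and normalized (zero mean and unit variance). After prewhitening, the outputs are $\mathbf Y=\mathbf{GS}$, where $\mathbf{GG}^T=\mathbf I_P$.

For a convex $f$ on $(0,\infty)$ with $f(1)=0$, define

$$\psi_f(Y)=\int f\Big(\frac{p_Y}{\phi}\Big)\phi,\qquad \Lambda_Y=\log\frac{p_Y(Y)}{\phi(Y)},\qquad \theta(y)=e^{-y}f(e^y).\tag{1}$$

We call $\theta$ the *profile* of the divergence. For positive densities, $\psi_f(Y)=\mathrm E\,\theta(\Lambda_Y)$. The negentropy $\psi_{\rm Neg}$ has profile $\theta(y)=y$.

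Following [1], we call $\psi$ a *contrast* if it has these two properties for all sources of finite index.

*Property 1:* If $Y=\sum_jg_jS_j$ and $\sum_jg_j^2=1$, then

$$\psi(Y)\le\sum_jg_j^2\,\psi(S_j).\tag{2}$$

When $\psi(Y)>0$, equality requires that only one $g_j$ be nonzero.

*Property 2:* The index is nonnegative and vanishes at the Gaussian.

For negentropy, (2) is the Shannon–Stam inequality.

We write $\phi_v$ for the centered Gaussian density of variance $v$, and $\mathrm E[X;\mathcal F]$ for $\mathrm E[X1_{\mathcal F}]$. The positive constants $c,C$ may change from line to line.

## III. Does Every Divergence From the Gaussian Give a Contrast?

The least one can ask is that, for two identically distributed sources,

$$\psi_f\Big(\frac{S_1+S_2}{\sqrt2}\Big)\le\psi_f(S_1).\tag{3}$$

This already restricts $f$ severely.

*Theorem 1:* Let $f(t)=O(t^{-k})$ as $t\to0$ for some $k$. Suppose that (3) holds for all symmetric sources with a smooth positive density and finite index. Then, for large $y$,

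$$\theta(y)\le y^{\frac12\log_2y+C}.\tag{4}$$

Moreover, either $\psi_f$ is a nonnegative multiple of $\psi_{\rm Neg}$, or

$$\liminf_{y\to\infty}\frac{\theta(y)}{y\log y}>0.\tag{5}$$

The proof stores part of the variance of a source in rare outliers, a device also used in [13] to disprove a stability estimate for the entropy power inequality. If (5) fails, these outliers cannot compensate for a violation in the bulk. The divergence must then be stationary at every Gaussian of variance less than one, and this forces $f(t)$ to be a multiple of $t\log t$, up to an affine term.

*Corollary 1:* Each of the following indexes is strictly larger at both outputs $(S_1\pm S_2)/\sqrt2$ than at the sources, for some pair of identically distributed, smooth, symmetric sources:

1) the total variation and Hellinger distances, the Jensen–Shannon divergence, and the reversed and symmetrized Kullback–Leibler divergences;
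2) the Rényi and Tsallis divergences of every order in $(0,1)\cup(1,\infty)$;
3) Friedman's index [5], which before truncation is half the $\chi^2$-divergence.

Indeed, each is an increasing function of a divergence whose profile violates (4) or (5), and which is not a multiple of negentropy. Thus they all fail for extraction and for separation.

## IV. Contrasts Beyond Negentropy

Theorem 1 leaves a window of growth rates open. We now construct contrasts across it.

Let $\vartheta$ be a convex function that vanishes on a left half-line and has a locally Lipschitz derivative. We call it *admissible* if $\omega=\vartheta''$ is of one of two types.

*Type I (at most quadratic growth):* For some $B\ge B_0$, where $B_0\geq4$ is a universal constant, $\omega=0$ on $(-\infty,-B)$ and $\omega=1$ on $[-B,B]$. On $[B,\infty)$, $\omega(y)$ is nonincreasing and $y\omega(y)$ is nondecreasing.

*Type II (at least quadratic growth):* The function $\omega$ is nondecreasing and $\omega(-3)\ge1$. For some $b\in(0,1)$ and all large $y$, it is continuously differentiable and $\omega'(y)/\omega(y)\le b\,(\log_2y)/y$.

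*Theorem 2:* For every admissible $\vartheta$ and every sufficiently large $A$, depending only on $\vartheta$, the index

$$\psi(Y)=A\,\psi_{\rm Neg}(Y)+\mathrm E\,\vartheta(\Lambda_Y)-\vartheta(0)\tag{6}$$

is an $f$-divergence from the Gaussian and satisfies Properties 1 and 2.

No symmetry, smoothness, or log-concavity of the sources is assumed. The following choices of $\omega(y)$ for large $y$ show that Theorem 1 is sharp.

1) The choice $\omega=B/y$ gives $\theta(y)\sim By\log y$, which attains (5).
2) The choice $\omega\propto y^{\alpha-2}$ gives $\theta(y)\asymp y^\alpha$, for every $\alpha>1$.
3) The choice $\omega=y^{(b/2)\log_2y}$ shows that the constant $1/2$ in (4) cannot be lowered.

**TABLE I. Growth of the profile and existence of contrasts**

| Growth of $\theta(y)$ | Contrasts |
|---|---|
| $o(y\log y)$, even along a subsequence | Only multiples of negentropy |
| $y\log y$; $\ y^\alpha$ with $\alpha>1$; $\ y^{(c+o(1))\log_2y}$ with $0<c<\frac12$ | Exist |
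| Not $O(y^{\frac12\log_2y+C})$ for any $C$ | None |

*Remark:* An outlier of small mass $w$ at a large distance $L$ contributes roughly $w\,\theta(L^2/2)$ to the index. In this sense negentropy is the least sensitive to outliers of all the valid divergences, and every other one is more sensitive by a factor of order at least $\log L$.

## V. Simultaneous Extraction of P of the N Sources

Theorem 1 of [1] gives the following conclusion for any index with Properties 1 and 2. By our Theorem 2, it applies to (6).

*Corollary 2:* Let $\psi$ be given by (6), and let $d_1\ge\dots\ge d_P>0$. Order the sources by decreasing index, assumed finite. Suppose that $\psi(S_P)>0$ and, if $P<N$, that $\psi(S_P)>\psi(S_{P+1})$. Then every global maximizer of

$$\sum_{i=1}^Pd_i\,\psi(Y_i)\quad\text{subject to}\quad{\rm Cov}(\mathbf Y)=\mathbf I_P$$

recovers $S_1,\dots,S_P$, up to signs and order.

## VI. Transport and Stability Analysis

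Consider two sources with smooth positive densities and finite negentropy. Let

$$Y=g_1S_1+g_2S_2,\qquad g_1=\sqrt{1-\lambda},\qquad g_2=\sqrt\lambda,\qquad0<\lambda\le\tfrac12 .$$

Write $\Lambda_j=\Lambda_{S_j}$, and define the deficit

$$\Delta(\theta)=(1-\lambda)\mathrm E\,\theta(\Lambda_1)+\lambda\mathrm E\,\theta(\Lambda_2)-\mathrm E\,\theta(\Lambda_Y).$$

We denote by $\delta\ge0$ the deficit of negentropy.

### A. A Transport Inequality

Write $S_j=T_j(Z_j)$, where $T_j$ is increasing and $Z_1,Z_2$ are independent standard Gaussians. Set

$$a_j=\log T_j'(Z_j),\qquad H_j=\tfrac12(S_j^2-Z_j^2),\qquad \Xi=S_1S_2-Z_1Z_2 .$$

A change of variables gives $\Lambda_j=H_j-a_j$. Define also

$$M_\lambda=(1-\lambda)H_1+\lambda H_2-\log\big((1-\lambda)e^{a_1}+\lambda e^{a_2}\big),\qquad\Lambda_*=M_\lambda+g_1g_2\Xi .$$

For a convex nondecreasing $\theta$ with locally Lipschitz derivative, let

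$$\mathcal B(x,y)=\theta(y)-\theta(x)-\theta'(x)(y-x),$$

$$G_\lambda=(1-\lambda)\theta(\Lambda_1)+\lambda\theta(\Lambda_2)-\theta(M_\lambda).$$

Let $\bar\omega$ be the supremum of $\theta''$ on the smallest interval containing $\Lambda_1$, $M_\lambda$, and $\Lambda_*$. The *gain* and the *loss* are

$$\mathcal G=\mathrm E\,G_{1/2},\qquad\mathcal N=\mathrm E[\bar\omega\,\Xi^2].$$

*Lemma 1:* If $\theta(\Lambda_1)$, $\theta(\Lambda_2)$, and $\theta'(\Lambda_1)\Xi$ are integrable and $\mathcal N<\infty$, then

$$\Delta(\theta)\ge\tfrac12\mathrm E\,G_\lambda+\mathrm E\,\mathcal B(\Lambda_Y,\Lambda_*)-3\lambda\mathcal N\ge\lambda(\mathcal G-3\mathcal N).\tag{7}$$

The coupling comes from Rioul's proof of the entropy power inequality [14], which is the linear case. There the loss vanishes, and (7) gives

$$\mathrm E\log\cosh\frac{a_1-a_2}2\le\frac\delta\lambda .\tag{8}$$

### B. Stability of the Shannon–Stam Inequality

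Let $D_j=S_j-Z_j$ and $W^2=\mathrm ED_1^2+\mathrm ED_2^2$. With $r_j=\mathrm E[S_jZ_j]\in[0,1]$, we have

$$\mathrm E\,\Xi^2=2(1-r_1r_2)\le W^2\le4 .\tag{9}$$

We need the deficit of negentropy to pay for part of the loss. Earlier stability results give a nonexplicit modulus [15], or assume a spectral gap [16] or log-concavity [13], [17]. The next bound is linear in $\delta/\lambda$ and needs no such assumption.

*Lemma 2:* For every sufficiently large $L$ there is a constant $C_L$ such that

$$W^2\le C_L\frac\delta\lambda+C\sum_{j=1}^2\mathrm E[D_j^2;|Z_j|>L],\tag{10}$$

where $C$ is universal.

## VII. Conclusion

The principle that mixing moves a signal toward the Gaussian fails for the familiar alternatives to negentropy. It holds for suitable divergences whose profiles grow between $y\log y$ and $y^{(1/2-\varepsilon)\log_2y}$, and both limits are sharp in the sense of Table I. These results concern population criteria and determine the possible growth rates. They do not decide every individual $f$ inside the window, and the proof gives no explicit value of $A$.

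## Appendix

### A. Proof of Theorem 1

Subtract a supporting line so that $f\ge0=f(1)$. This preserves $\psi_f$ and changes $\theta$ by a bounded function on $[0,\infty)$, where $\theta$ is now nondecreasing.

Fix $v<1$ so close to one that, for every $c>0$,

$$f(c\phi_v/\phi)\in L^1(\phi),\qquad f'(c\phi_v/\phi)\in L^2(\phi_v).\tag{11}$$

Let $\chi$ be smooth, even, compactly supported, and orthogonal to $1$ and $x^2$ in $L^2(\phi_v)$. Put $q=\phi_v(1+\epsilon\chi)$, with $|\epsilon\chi|\le1/2$. Let $\tilde q$ be the density of the sum of two independent samples of $q$ divided by $\sqrt2$. Write $F(q)=\int f(q/\phi)\phi$.

Take a smooth, even, compactly supported density $\beta$ of variance $v$, and give both sources the normalized density

$$p=(1-w)q+\frac w2\big[\beta(\cdot-L)+\beta(\cdot+L)\big],\qquad w=\frac{1-v}{L^2}.$$

Let $K=L^2/2\to\infty$. The supports of the two bumps have probability at most $w+e^{-cK}$, and there $\log(p/\phi)\le K+K^{2/3}$. Off these supports, and also wherever $p\le\phi$, we have $f(p/\phi)\le f((1-w)q/\phi)$. Dominated convergence gives

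$$\psi_f(S_1)\le F(q)+o(1)+(w+e^{-cK})\,\theta(K+K^{2/3}).\tag{12}$$

For $Y=(S_1+S_2)/\sqrt2$, consider three disjoint regions.

1) On $|x|\le L/4$, we use $p_Y\to\tilde q$ and Fatou's lemma.
2) The intervals of radius $K^{1/8}$ around $\pm L/\sqrt2$ have total probability at least $2w(1-2w)$. On them, $\log(p_Y/\phi)\ge K/2-K^{2/3}$.
3) A small interval of fixed length around $\sqrt2L$ has probability at least $cw^2$. On it, $\log(p_Y/\phi)\ge2K-K^{2/3}$.

Therefore

$$\psi_f(Y)\ge F(\tilde q)-o(1)+2w(1-2w)\,\theta(K/2-K^{2/3})+cw^2\theta(2K-K^{2/3}).\tag{13}$$

*Upper limit:* By (3), (12), and (13),

$$\theta(2K-K^{2/3})\le CK\big[\theta(K+K^{2/3})+K\big].$$

Iteration produces points $y_n\asymp2^n$ with $\theta(y_n)\le2^{n^2/2+O(n)}$. Monotonicity gives (4).

*Lower limit:* Suppose that $F(\tilde q)>F(q)$ for one such $q$. Put $y=K/2-K^{2/3}$ and $y'=K+K^{2/3}$. The same three inequalities give

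$$\frac{\theta(y')}{y'}\ge(1-Cy^{-1/3})\frac{\theta(y)}y+c .$$

Under iteration the factors in parentheses have a positive product. Hence $\theta(y_n)\ge cny_n$ at points $y_n\asymp2^n$, which gives (5).

*Rigidity:* If (5) fails, then $F(\tilde q)\le F(q)$ for all these $q$, with equality at $\epsilon=0$. We have $\tilde q=\phi_v(1+2\epsilon\mathcal P\chi+O(\epsilon^2))$, where $\mathcal P$ multiplies the Hermite polynomial of degree $n$ for $\phi_v$ by $2^{-n/2}$. Differentiating at $\epsilon=0$ gives

$$\int f'(\phi_v/\phi)\,(2\mathcal P\chi-\chi)\,\phi_v=0 .$$

By density, this extends to the Hermite polynomials of even degree $n\ge4$, for which $2^{1-n/2}\ne1$. The even function $f'(\phi_v/\phi)$ is thus a polynomial of degree at most two. Consequently $f'(t)=c_1\log t+c_2$ on $(0,v^{-1/2})$.

With this form near zero, (11) holds for every $v\in(0,1)$. Repeating the argument and letting $v\to0$ shows that $f(t)-c_1t\log t$ is affine. ∎

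### B. Proof of Lemma 1

The variables $Z=g_1Z_1+g_2Z_2$ and $Z^\perp=g_2Z_1-g_1Z_2$ are independent standard Gaussians. For fixed $Z^\perp$, the output is increasing in $Z$, with derivative $(1-\lambda)e^{a_1}+\lambda e^{a_2}$. Hence

$$\Lambda_*=\log\frac{p(Y|Z^\perp)}{\phi(Y)} .$$

It follows that $\mathrm E[\Lambda_*-\Lambda_Y|Y]$ is a relative entropy, so it is nonnegative. Since $\theta'\ge0$,

$$\mathrm E\,\theta(\Lambda_*)\ge\mathrm E\,\theta(\Lambda_Y)+\mathrm E\,\mathcal B(\Lambda_Y,\Lambda_*).\tag{14}$$

Concavity of the logarithm gives $M_\lambda\le(1-\lambda)\Lambda_1+\lambda\Lambda_2$, and so

$$G_\lambda\ge(1-\lambda)\mathcal B(M_\lambda,\Lambda_1)+\lambda\mathcal B(M_\lambda,\Lambda_2).\tag{15}$$

Integrating $\theta''\le\bar\omega$ against $\theta'-\theta'(M_\lambda)$ from $M_\lambda$ to $\Lambda_1$ gives

$$[\theta'(M_\lambda)-\theta'(\Lambda_1)]^2\le2\bar\omega\,\mathcal B(M_\lambda,\Lambda_1)\le4\bar\omega G_\lambda .$$

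With $\nu=g_1g_2\Xi$, Taylor's formula then yields

$$\theta(\Lambda_*)\le\theta(M_\lambda)+\theta'(\Lambda_1)\nu+\tfrac12G_\lambda+\tfrac52\bar\omega\nu^2 .$$

The term $\theta'(\Lambda_1)\nu$ has mean zero, because $\mathrm E[\Xi|Z_1]=0$. With (14), this proves the first inequality.

Finally, $M_\lambda$ is convex in $\lambda$, so $G_\lambda$ is concave. As $G_0=0$, we obtain $G_\lambda\ge2\lambda G_{1/2}$. ∎

### C. Proof of Lemma 2

Bound (8) does not detect gaps in the support of a source, so we first smooth them out. Fix $\eta>\delta/\lambda$, and let $t^2=C_1\eta$, where $C_1$ depends on $L$. We may assume $t<1$, since otherwise (10) is trivial.

Replace each $S_j$ by $\sqrt{1-t^2}S_j+tN_j$, with independent standard Gaussians $N_j$. By de Bruijn's identity and the Fisher information inequality $J(Y)\le(1-\lambda)J(S_1)+\lambda J(S_2)$ [18], this does not increase $\delta$.

Fix $j$, and let $p$ and $T$ be the density and the transport map of the smoothed source. Then $|p'|\le t^{-2}$. Optimality of the monotone coupling gives $\|T-T_j\|_{L^2(\phi)}\le2t$.

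Let $a\le0$ be the mean of the log-derivative of the other smoothed map, which is minus a negentropy. Put $u=\log T'-a$. By (8) and Jensen's inequality,

$$\int_{-L}^L\min(u^2,1)\le C_L\eta .\tag{16}$$

Differentiating $p(T(z))=\phi(z)e^{-a-u(z)}$ gives

$$|u'(z)|\le|z|+\frac{e^{2u(z)}}{t^2\phi(z)} .$$

If $|u|$ reached one in $[-L,L]$, it would therefore be at least $1/2$ on a subinterval of length $c_Lt^2$. For large $C_1$ this contradicts (16). So $|u|\le1$ and $|T'-e^a|\le2|u|$ on $[-L,L]$. Integrating, we find an affine function $\ell$ with

$$e_1:=\|(D_j-\ell(Z_j))1_{|Z_j|\le L}\|_2\le C_L\sqrt\eta .$$

Let $e_2=\|D_j1_{|Z_j|>L}\|_2$. For large $L$, the Gaussian $L^2$ norm of an affine function outside $[-L,L]$ is at most half its norm inside. The distance of $D_j$ from the affine functions of $Z_j$ is $(1-r_j^2)^{1/2}\ge\|D_j\|_2/\sqrt2$. Thus

$$\|D_j\|_2/\sqrt2\le e_1+e_2+\tfrac12(\|D_j\|_2+e_1).$$

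Rearranging and letting $\eta\downarrow\delta/\lambda$ proves (10). ∎

### D. Proof of Theorem 2: Reduction and Tail Estimates

The profile of (6) is $\theta(y)=Ay+\vartheta(y)-\vartheta(0)$. Since $tf''(t)=(\theta'+\theta'')(\log t)>0$, it defines an $f$-divergence, and Property 2 holds.

By induction and sign invariance, it suffices to prove (2) for two sources with positive weights. We may assume smooth positive densities: the smoothing in Appendix C cannot increase an $f$-divergence from $\phi$, and $f$-divergences are weakly lower semicontinuous. We will prove

$$\Delta(\vartheta)\ge-A_0\delta,\tag{17}$$

with $A_0$ depending only on $\vartheta$. For $A>A_0$, equality in (2) then forces equality for negentropy. This occurs only for a single source or a combination of Gaussian sources [1, Appendix A], so Property 1 follows.

From now on, $\mathcal B$, $G_\lambda$, $\mathcal G$, and $\mathcal N$ refer to $\vartheta$. Note that $\mathcal G<\infty$. Let the *level* $m$ be the largest of zero and the medians of $\Lambda_1,\Lambda_2$. We often use $\Pr\{\Lambda<-x\}\le e^{-x}$, which holds for any log-likelihood ratio.

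*1) Tails of $H_j$:* For $x\ge4$,

$$\Pr\{H_j\ge x\}\le2\Pr\{\Lambda_j\ge x-1\},\qquad\Pr\{H_j\le-x\}\le Ce^{-x}\Pr\{H_j\le-1\}.\tag{18}$$

We treat $Z_j\ge0$; the other half-line is symmetric. The median of $S_j$ satisfies $|T_j(0)|\le1$, and $e^{z^2/2}\bar\Phi(z)$ decreases, where $\bar\Phi$ is the Gaussian tail.

Let $z_0\ge0$ be the first point where $H_j\ge x$. Then $\bar\Phi(T_j(z_0))\le e^{-x}\bar\Phi(z_0)$, and hence

$$\bar\Phi(z_0)=\Pr\{S_j\ge T_j(z_0)\}\le e^{-1}\bar\Phi(z_0)+\Pr\{\Lambda_j\ge x-1,\ Z_j\ge0\}.$$

This gives the first bound.

Next let $z_0\ge0$ be the first point where $H_j\le-x$. On $[0,z_0]$ we have $T_j^2\le T_j(z_0)^2+1$. Thus $H_j\le-1$ on $[z_1,z_0]$, where $z_1^2=z_0^2-2x+3$. Since $\bar\Phi(z_0)\le e^{3/2-x}\bar\Phi(z_1)$, the second bound follows.

For $U_j=\max(\Lambda_j,H_j+Z_j^2)$ and large $x$, (18) implies

$$\Pr\{U_j>x\}\le3\Pr\{\Lambda_j\ge x-2\sqrt x\}+2e^{-\sqrt x/2}.\tag{19}$$

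Both types satisfy $\sqrt x\,\vartheta'(x)\le C\vartheta(x-2\sqrt x)$ for large $x$. As $S_j^2+Z_j^2\le2U_j$, (19) shows that $\vartheta'(\Lambda_1)\Xi$ is integrable. Finiteness of $\mathcal N$ follows from (9) for Type I and from (25) below for Type II. So Lemma 1 applies.

*2) Tails of $\Lambda_j$:* If $\Lambda_1,\Lambda_2$ take the values $x<y$ in some order, then

$$G_{1/2}\ge\frac12\int_x^y\min(s-x,y-s)\,\omega(s)\,ds .\tag{20}$$

Each $\Lambda_j$ is at most $m$ with probability at least $1/2$. For Type I and $x\ge\max(2m,B)$, independence and (20) give

$$\mathrm E[\Lambda_j;\Lambda_j\ge x]\le\frac{64\,\mathcal G}{x\omega(x)}\le\frac{64\,\mathcal G}B .\tag{21}$$

For Type II, fix $\varepsilon\in(0,1)$ with $b'=b\log_2(2+2\varepsilon)<1$. Then $\omega((2+2\varepsilon)y)\le Cy^{b'}\omega(y)$, and $\omega$ varies by a bounded factor on $y\pm O(y/\log y)$.For large $y\ge(1+\varepsilon/2)m$ and $x\le m$, the right side of (20) is therefore at least $c\,\omega(y)y^2/\log^2y$. Consequently, for large $x\ge(1+\varepsilon/2)m$,

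$$\mathrm E\big[\Lambda_j\,\omega((2+2\varepsilon)\Lambda_j);\Lambda_j\ge x\big]\le Cx^{b'-1}(\log x)^2\,\mathcal G .\tag{22}$$

Appendix E proves (17) for $m\le m_0$, for any fixed $m_0$. Appendix G proves $\Delta(\vartheta)\ge0$ for all suf�iciently large $m$.

### E. Proof of Theorem 2: Bounded Level

Here constants may depend on $m_0$. Put $\eta=\delta/\lambda$ and $\mathcal Q=\sum_j\mathrm E\min(H_j^2,1)$.

Since $\mathrm E|H_k|\le W$, the event $\{-2\le\Lambda_k\le m_0,\ |H_k|\le6W\}$ has probability at least $1/6$. On it, (20) gives $G_{1/2}\ge c\min((\Lambda_1-\Lambda_2)^2,1)$. For $j\ne k$, write $H_j=H_k+(\Lambda_j-\Lambda_k)+(a_j-a_k)$. Independence and (8) then give

$$\mathcal Q\le C(\eta+W^2+\mathcal G).\tag{23}$$

If $S_j$ and $Z_j$ have opposite signs, then $|S_j|\le1$. Thus $|S_j+Z_j|\ge\frac13\max(|Z_j|,|D_j|)$ whenever $|Z_j|\ge2$. On $\{|Z_j|>L\}$ this yields $D_j^2\le36\min(|H_j|,H_j^2/L^2)$. Splitting at $|H_j|=x$ and using (10) and (18), we get

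$$W^2\le C_L\eta+C_0\Big[\Big(\frac{x^2}{L^2}+xe^{-x}\Big)\mathcal Q+\sum_j\mathrm E[\Lambda_j;\Lambda_j\ge x-1]\Big],$$

with $C_0$ universal. Choose $x$ large and then $L$ large. By (21)–(23),

$$W^2\le C\eta+\kappa\,\mathcal G .\tag{24}$$

For Type I, $\kappa$ is a universal multiple of $1/B$, and we take $B_0$ so that $\kappa\le1/3$. Since $\mathcal N\le W^2$, Lemma 1 gives (17).

For Type II, $\kappa$ can be made arbitrarily small, and it remains to bound $\mathcal N$. Set

$$R_j=\max(\Lambda_j,D_j^2/2,1),\qquad R=\max(R_1,R_2),\qquad\xi=\max(|D_1Z_2|,|D_2Z_1|).$$

Then $|\Xi|\le2R+2\xi$ and $\bar\omega\le\omega(2R+\xi)$.

On $\{\xi>\varepsilon R\}$, we have $\bar\omega\,\Xi^2\le C\xi^2\omega(C\xi)$. Here we use $\omega(C|D_1Z_2|)\le\omega(R_1)+\omega(C'Z_2^2)$ and its symmetric counterpart.

On the complement, $\bar\omega\le\sum_j\omega((2+\varepsilon)R_j)$. Here we use $\mathrm E[\Xi^2|Z_j]\le2D_j^2+2W^2Z_j^2$, and split according to whether $Z_j^2\le R_j$.

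Altogether, for every $x$,

$$\mathcal N\le C_xW^2+C\sum_j\mathrm E\big[R_j\,\omega((2+\varepsilon)R_j);R_j>x\big].\tag{25}$$

Since $|D_j|\le\sqrt{2|H_j|}+2$, (18) gives, for large $x$,

$$\Pr\{R_j>x\}\le3\Pr\{\Lambda_j\ge x-4\sqrt x\}+Ce^{-x/2}\mathcal Q .$$

By (22), the last term of (25) is an arbitrarily small multiple of $\mathcal G+\mathcal Q$ when $x$ is large. With (23), this gives $\mathcal N\le C(W^2+\eta)+\mathcal G/6$. Now (24) and Lemma 1 yield (17).

### F. A Fourier Lemma

At a high level, the sources concentrate on sets of small measure. The next lemma shows that mixing must then change them appreciably. It uses a sumset argument in the manner of Halász [19].

*Lemma 3:* Consider sequences with $\epsilon,\sigma\to0$. Let $V$ have a density $p_V$, converge in law to a nonconstant variable, and satisfy

$$\mathrm EV^2\le1,\qquad\Pr\{p_V(V)\le C/\sigma\}\ge1/2 .$$

Let $u,v\in L^2(\mathbb R)$, with $\|u\|_2\le1$ and $\int_{\mathcal A}u^2\ge1/2$ for some set of measure $|\mathcal A|\le C\sigma$. Then $\epsilon^{-2}\,\mathrm E\|u(\cdot-\epsilon V)-v\|_2^2$ is unbounded.

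*Proof:* Let $n(\xi)=(1-|\hat p_V(\xi)|^2)^{1/2}$. For an independent copy $V'$, we have $n(\xi)^2=2\mathrm E\sin^2(\xi(V-V')/2)$. Thus $n$ is subadditive, $n(\xi)\le|\xi|$, and $n(\xi)\ge c|\xi|$ on a fixed interval $|\xi|\le c_0$.

The part of $p_V$ where $p_V\le C/\sigma$ has mass at least $1/2$. Its Fourier transform has modulus at least $1/3$ wherever $n\le1/2$. Plancherel's theorem gives

$$|\{n\le1/2\}|\le C/\sigma .\tag{26}$$

Suppose the conclusion fails. Then $\int|\hat u(\xi)|^2n(\epsilon\xi)^2d\xi\le C\epsilon^2$. Take $s=C_1\epsilon$ with $C_1$ large, so that $\hat u$ has little energy outside $\Omega=\{\xi:n(\epsilon\xi)\le s\}$.

For $u_0=u1_{\mathcal A}$, we have $\langle u,u_0\rangle\ge1/2$ and $|\hat u_0|^2\le C\sigma$. These force $|\Omega|\ge c/\sigma$, that is, $|\{n\le s\}|\ge cs/\sigma$.

Two points of $\{n\le s\}$ within distance $c_0$ are within distance $Cs$. This set therefore contains $k\ge c/\sigma$ points that are $c_0$-separated. Let $r=\lfloor1/(4s)\rfloor$. Their $r$-fold sums contain $r(k-1)+1$ such separated points, obtained by advancing one summand at a time. At all of them $n\le1/4$. Hence $|\{n\le1/2\}|\ge cr/\sigma$, which contradicts (26) as $r\to\infty$. ∎

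### G. Proof of Theorem 2: High Level

Suppose that $\Delta(\vartheta)<0$ along a sequence of sources and weights with $m\to\infty$. By Lemma 1, $\mathcal G\le3\mathcal N$.

*1) Concentration:* Let $K=m/2$ for Type I and $K=m/\log m$ for Type II. Let $\Pi$ be the projection onto $[m-K,m+K]$. On this interval, $\omega$ is comparable to $\omega_m=\omega(m)$, so

$$\mathcal B(x,y)\ge c\,\omega_m(\Pi x-\Pi y)^2 .\tag{27}$$

The $\Lambda_j$ are independent, and one of them has median $m$. By (15) and (27),

$$\mathrm E(\Pi\Lambda_j-m)^2+\mathrm E(\Pi M_{1/2}-m)^2\le C\mathcal G/\omega_m .$$

Now $\frac12(\Lambda_1+\Lambda_2)-M_{1/2}=\log\cosh\frac{a_1-a_2}2$. If $\Lambda_1$, $\Lambda_2$, and $M_{1/2}$ are all within $x$ of $m$, it follows that $|H_1-H_2|\le6x+2$. Also $\Pr\{|H_k|\le2\}\ge1/2$. Therefore, for $2\le x\le K$,

$$\Pr\{|\Lambda_j-m|\ge x\}+\Pr\{|H_j|>8x\}\le\frac{C\mathcal G}{\omega_mx^2}.\tag{28}$$

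For Type I, these constants are universal.

*2) Bounding the loss:* We claim that $\mathcal N\le C\omega_m+\mathcal G/6$. We use $\Xi^2\le(S_1^2+Z_1^2)(S_2^2+Z_2^2)$.

For Type I, let $\mathcal F_j=\{a_j>-m/2\}\cup\{Z_j^2>m/4\}$. Each of $\Lambda_1,M_\lambda,\Lambda_*$ is at least $-\max_ja_j-(Z_1^2+Z_2^2)/2$. So $\bar\omega\le\omega(m/4)\le4\omega_m$ off $\mathcal F_1\cup\mathcal F_2$. Since $\bar\omega\le1$ everywhere,

$$\mathcal N\le C\omega_m+C\sum_j\big(m\Pr\{\mathcal F_j\}+\mathrm E[H_j;H_j>3m]\big).$$

Apply (28) with $x=m/20$, together with (18) and (21). This gives $\mathcal N\le C\omega_m+C\mathcal G/B$ with $C$ universal, and the claim follows for large $B_0$.

For Type II, let $\mathcal F_j$ be the event that $\Lambda_j>m+K$, $H_j>8K$, or $Z_j^2>K$. Put $U=\max(U_1,U_2)$, so that $\bar\omega\le\omega(2U)$. There are three regions.

- Off $\mathcal F_1\cup\mathcal F_2$, we have $\bar\omega\le\omega(m+10K)\le C\omega_m$.
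- The event $\mathcal F_j\cap\{U\le(1+\varepsilon)m\}$ contributes at most $Cm^{1+b'}\omega_m\Pr\{\mathcal F_j\}$. By (28), this is $o(\mathcal G)+o(1)$.
- The event $\{U>(1+\varepsilon)m\}$ contributes at most $C\sum_j\mathrm E[U_j\omega(2U_j);U_j>(1+\varepsilon)m]$. By (19) and (22), this is also $o(\mathcal G)+o(1)$.

This proves the claim. Hence $\mathcal G+\mathcal N\le C\omega_m$.

*3) Consequences:* By (28), there is a fixed $x_1$ with $\Pr\{|\Lambda_j-m|>x_1\}\le1/8$. Put $\sigma=e^{-m}$. Then $S_1$ has mass at least $5/8$ on the set where $|S_1|\le2$ and $|\Lambda_1-m|\le x_1$. This set has measure at most $C\sigma$. Also $p_{S_2}(S_2)\le C/\sigma$ with probability at least $7/8$.

The variables $S_j^2=2H_j+Z_j^2$ are uniformly integrable along the sequence. Indeed, use (28) up to $3m$, and (18) with (21) or (22) beyond, to obtain

$$\int_x^\infty\Pr\{H_j>s\}\,ds\le\frac Cx+\frac{Cm}{K^2}+o(1)=\frac Cx+o(1).$$

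By (7), $\mathrm EG_\lambda+\mathrm E\,\mathcal B(\Lambda_Y,\Lambda_*)\le C\lambda\omega_m$. With (9), (15), and (27), this gives

$$\mathrm E(\Pi\Lambda_1-\Pi\Lambda_Y)^2\le C\lambda .\tag{29}$$

Finally, suppose $0\le\gamma'\le\vartheta'$ and $|\gamma''|\le\vartheta''$. Lemma 1 applied to $\vartheta-\gamma$ gives

$$\Delta(\gamma)\le\Delta(\vartheta)+6\lambda\mathcal N\le C\lambda\omega_m .\tag{30}$$

Passing to a subsequence, we may assume that $\lambda$ converges.

*4) The case $\lambda\to0$:* Let $\zeta$ be the translate by $m$ of a fixed smooth, compactly supported function with values in $[0,1]$ that equals one on $[-x_1,x_1]$. Write $\zeta_1=\zeta(\Lambda_1)$ and $\zeta_Y=\zeta(\Lambda_Y)$.

Let $\Gamma$ be the primitive of $\zeta^2$ that vanishes at $-\infty$. It is bounded, so (30) with $\gamma=c\,\omega_m\Gamma$ gives $\mathrm E[\Gamma(\Lambda_1)-\Gamma(\Lambda_Y)]\le C\lambda$. Moreover,

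$$|\Gamma(x)-\Gamma(y)-\zeta(x)\zeta(y)(x-y)|\le C(\Pi x-\Pi y)^2 .$$

By (29),

$$\mathrm E[\zeta_1\zeta_Y(\Lambda_1-\Lambda_Y)]\le C\lambda,\qquad\mathrm E(\zeta_1-\zeta_Y)^2\le C\lambda .$$

The information density of $(Y,S_2)$ is

$$\iota=\log\frac{p(Y|S_2)}{p_Y(Y)}=\Lambda_1-\Lambda_Y+g_1g_2S_1S_2+\frac\lambda2(S_2^2-S_1^2)-\log g_1 .$$

Since $\mathrm E[\zeta_1^2S_1S_2]=0$, the Cauchy–Schwarz inequality gives $\mathrm E[\zeta_1\zeta_Y\iota]\le C\lambda$.

Regarding the log-likelihood ratios as functions, define

$$u(y)=\sqrt{p_{g_1S_1}(y)}\,\zeta(\Lambda_1(y/g_1)),\qquad v(y)=\sqrt{p_Y(y)}\,\zeta(\Lambda_Y(y)).$$

Using $e^{-\iota/2}\ge1-\iota/2$, we obtain

$$\mathrm E\|u(\cdot-g_2S_2)-v\|_2^2=\mathrm E[\zeta_1^2+\zeta_Y^2-2\zeta_1\zeta_Ye^{-\iota/2}]\le C\lambda .$$

By uniform integrability, a subsequence of $S_2$ converges in law to a variable of unit variance. This contradicts Lemma 3 with $V=S_2$ and $\epsilon=g_2$.

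*5) The case $\lim\lambda>0$:* Let $\tau=\vartheta'(m-K)$, so that $\tau/\omega_m\to\infty$. Take $\gamma'=\min(\vartheta',\tau)$. Up to a constant, $\gamma(y)/\tau-y$ lies between $0$ and $(m-K-y)_+$. By (28)–(30),

$$\delta\le o(1)+\mathrm E(m-K-\Lambda_Y)_+\le o(1)+\frac{Cm}{K^2}+e^{-m}\to0 .$$

Lemma 2 and uniform integrability now give $W\to0$. Both sources therefore converge in law to the standard Gaussian. By (8), the difference of their negentropies tends to zero. Hence the mutual information satisfies

$$I(Y;S_2)=\psi_{\rm Neg}(S_1)-\psi_{\rm Neg}(Y)-\log g_1=-\log g_1+o(1),$$

which matches its value for Gaussian sources.

Let $[S_2]$ be the cell containing $S_2$ in a grid of spacing $\ell$. For Gaussian sources, $I(Y;S_2\,|\,[S_2])\le\ell^2/2$, by the capacity bound for a Gaussian channel. The chain rule and weak lower semicontinuity of $I(Y;[S_2])$ give the same bound for the limit superior along our sequence.

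Let $\ell\to0$ slowly enough that $I(Y;S_2\,|\,[S_2])\le\ell^2$, and that the cells in $[-3,3]$ have probabilities comparable to $\ell$ and asymptotically uniform conditional laws. By Markov's inequality, one of these cells $\mathcal C=[s_0,s_0+\ell)$ satisfies

$$I(Y;S_2\,|\,S_2\in\mathcal C)\le4\ell^2,\qquad\Pr\{\Lambda_2\le m+x_1\,|\,S_2\in\mathcal C\}\ge1/2 .$$

Let $V$ have the conditional law of $(S_2-s_0)/\ell$ on this cell. Let $u=\sqrt{p_{g_1S_1}}$, and let $v^2$ be the density of $g_1S_1+g_2\ell V$. The squared Hellinger distance is at most the relative entropy, so

$$\mathrm E\|u(\cdot-g_2\ell V)-v\|_2^2\le4\ell^2 .$$

This contradicts Lemma 3 with $\epsilon=g_2\ell$.

Thus $\Delta(\vartheta)\ge0$ whenever $m$ exceeds some $m_0$ depending only on $\vartheta$. Together with Appendix E, this proves (17) and Theorem 2. ∎
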